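# Ultrametric counting statistics and tree factorization of Fredholm determinants for totally positive multilevel ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covariance of the counting function of any totally positive multilevel determinantal ensemble is shown to be ultrametric up to an absolute additive constant. This covers chains of Hermitian matrices with positive couplings and arbitrary potentials, whenever the defining integrals converge absolutely. For $k$ marked points, the Fredholm determinant giving the exponential moments of the counts factorizes into generating functions of Bernoulli sums attached to the edges of a tree. The factorization holds in a fixed neighbourhood of the origin, up to a factor bounded in terms of $k$ alone. The centred counts lie within a Wasserstein distance, again bounded in terms of $k$, of a Brownian motion on this tree. The same results hold for dimer heights on any finite plane bipartite graph with positive weights.

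## 1. Totally positive multilevel ensembles.

Fix integers $m,N\ge1$ and $\sigma$-finite measures $\mu_1,\dots,\mu_m$ on Borel sets $\Gamma_1,\dots,\Gamma_m\subset\mathbf R$. Take real measurable functions $f_1,\dots,f_N$ on $\Gamma_1$ and $h_1,\dots,h_N$ on $\Gamma_m$, and kernels $g_{j+1,j}$ on $\Gamma_{j+1}\times\Gamma_j$. For bounded weights $w=(w_1,\dots,w_m)$, set
$$
A^w_{ab}:=\int f_a(x_1)\,h_b(x_m)\prod_{j=1}^{m-1}g_{j+1,j}(x_{j+1},x_j)\prod_{j=1}^m(1-w_j(x_j))\,d\mu_j(x_j). \tag{1.1}
$$
We assume that these integrals converge absolutely and that $\det A^0\neq0$. The data will be called *totally positive* if, whenever the arguments are in increasing order, the $N\times N$ determinants $\det f_a(x_b)$ and $\det h_a(x_b)$, and the minors of every order of each $g_{j+1,j}$, are nonnegative. They then define an ensemble with $N$ particles on each level, whose density is proportional to
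$$
\det f_a(x^{(1)}_b)\;\det h_a(x^{(m)}_b)\prod_{j=1}^{m-1}\det g_{j+1,j}(x^{(j+1)}_a,x^{(j)}_b). \tag{1.2}
$$

The main example is the chain of coupled Hermitian matrices [EM]. Here $f_a(x)=h_a(x)=x^{a-1}$, $g_{j+1,j}(y,x)=e^{c_jxy}$ with $c_j>0$, and $d\mu_j=e^{-V_j}dx$, with no regularity required of the $V_j$. Nonintersecting Brownian bridges and polynuclear growth models with finitely many lines are also of this type. The class is preserved when $d\mu_j$ is replaced by $(1-w_j)d\mu_j$, provided $w_j\le1$ and $\det A^w\ne0$.

The ensemble is determinantal, with the Eynard–Mehta kernel $\check K$, and
$$
\mathbf E\prod_{j,a}\big(1-w_j(x^{(j)}_a)\big)=\det(\mathbf 1-\check K\circ w)=\frac{\det A^w}{\det A^0} \tag{1.3}
$$
(see [MMN, HO]). Harnad [H], extending a theorem of Soshnikov [S1], expressed the resolvent of $\check K\circ w$ through the kernel of the modified measures. He pointed out that step functions $w_j$ give the generating functions of the multilevel spacing distributions. These generating functions are our subject.

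For a *point* $p=(j,x)\in\{1,\dots,m\}\times\mathbf R$, let $H(p)$ be the number of particles of level $j$ in $(x,\infty)$, and put
$$
c(p,q):=\operatorname{Cov}(H(p),H(q)),\qquad d(p,q):=\operatorname{Var}(H(p)-H(q)).
$$
For two points on one level, $d$ is the number variance of an interval. Given points $p_i=(j_i,x_i)$, $i=1,\dots,k$, define
$$
D(t):=\mathbf E\exp\sum_{i=1}^kt_iH(p_i),\qquad |t|:=\sum_{i=1}^k|t_i|. \tag{1.4}
$$
This is the determinant (1.3) with $1-w_j(x)=\exp\sum_{i:\,j_i=j,\ x_i<x}t_i$.

For Hermitian kernels, the count in a single set is a sum of independent Bernoulli variables [HKPV], and is asymptotically normal when its variance diverges [CL, S2]. The kernel $\check K$ is in general not Hermitian. For biorthogonal and multilevel ensembles, Gaussian limits of smooth statistics have been obtained from asymptotics of recurrence coefficients [BD, D]. For dimer heights they have been obtained on particular classes of graphs and domains (e.g. [K1, CLR, Hu]).

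The results closest in form to ours concern the circular unitary ensemble. There Bourgade [B] found Gaussian limits with a branching covariance, and Fahs [F], following [CK], evaluated Toeplitz determinants with merging singularities up to a bounded factor. We show that the tree structure behind such formulae follows from total positivity alone, at finite $N$ and with no asymptotic hypothesis.

**Theorem 1:** *There is an absolute constant $\delta>0$ such that, in every totally positive ensemble and for all points $p,q,r$,*
$$
c(p,r)\ \ge\ \min\{c(p,q),c(q,r)\}-\delta. \tag{1.5}
$$
*Moreover, $c\ge0$, and $d$ satisfies the triangle inequality and Gromov's four point condition*
$$
d(p,q)+d(r,s)\le\max\{d(p,r)+d(q,s),\ d(p,s)+d(q,r)\}+2\delta. \tag{1.6}
$$

Thus every such ensemble is logarithmically correlated with respect to a distance of its own.

**Corollary 1:** *For every totally positive ensemble there is a symmetric function $\rho>0$ of pairs of points, satisfying the triangle inequality, such that*
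$$
\big|\,c(p,q)+2\delta\log_2\rho(p,q)\,\big|\le2\delta\qquad\text{for all }p,q .
$$

Here $\rho(p,p)$ plays the role of a short distance cutoff. Theorem 1 also excludes any growth of the number variance between the logarithmic and the linear laws.

**Corollary 2:** *Let a translation invariant point process on $\mathbf R$ have finite number variance $V(L)$ on intervals of length $L$. Suppose that there is a sequence of totally positive ensembles, each with a chosen level, whose number variances on $(a,b]$ converge to $V(b-a)$ for all $a<b$. Then, as $L\to\infty$, either $V(L)/L$ has a positive limit, or $V(L)\le2\delta\log_2L+O(1)$.*

The tree structure extends from the covariance to the determinant. By a *tree* we mean a family $\mathcal T$ of nonempty subsets of $\{1,\dots,k\}$, any two of which are nested or disjoint. Each $S\in\mathcal T$ represents the edge that separates the indices in $S$ from the root. A *Bernoulli sum* is a finite sum of independent $\{0,1\}$-valued variables.

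**Theorem 2:** *For each $k$ there is a constant $C_k$ with the following property. For every totally positive ensemble and all points $p_1,\dots,p_k$, there are a tree $\mathcal T$ and Bernoulli sums $B_S$, $S\in\mathcal T$, such that for complex $t$ with $|t|\le1/200$,*
$$
D(t)=\exp\Big(\sum_it_i\,\mathbf EH(p_i)+R(t)\Big)\prod_{S\in\mathcal T}\mathbf E\exp\Big((B_S-\mathbf EB_S)\sum_{i\in S}t_i\Big), \tag{1.7}
$$
*where $R$ is holomorphic and $|R(t)|\le C_k|t|^2$.*

**Theorem 3:** *In the setting of Theorem 2, the counts can be coupled with independent centred Gaussian variables $\mathcal N_S$, of variances $\operatorname{Var}B_S$, so that*
$$
\mathbf E\max_i\Big|H(p_i)-\mathbf EH(p_i)-\sum_{S\ni i}\mathcal N_S\Big|\le C_k .
$$

In particular, along any sequence of totally positive ensembles, the counts in a fixed number of intervals on arbitrary levels are jointly asymptotically Gaussian once their variances diverge. The remarks at the end show that every tree occurs, and that total positivity cannot be dropped.

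The proofs use a dimer representation and a zero-free region for $D$. Zero-free regions are a known source of central limit theorems [MS, EF]. The tree structure requires a further estimate, (3.3) below, obtained by following one loop of the double-dimer model [K2]. The way we track conditional means and covariances is borrowed from level line explorations [SS] and localization schemes [CE].

Throughout, $C$ and $\gamma$ denote positive absolute constants, and $C_k$ a constant depending only on $k$. Their values may change from line to line.

## 2. Reduction to dimers, and zeros of the determinant.

Let $G$ be a finite plane bipartite graph with positive edge weights and at least one perfect matching $M_0$. A random perfect matching $M$ is chosen with probability proportional to the product of its weights. Orient all edges from white to black. For a point $p$ of the plane off the graph, the *height* $H(p)$ is the winding number of the cycle $M-M_0$ about $p$. Up to a constant, it is the signed number of edges of $M$ crossed by a fixed curve from infinity to $p$. Define $c$, $d$ and $D$ as before.

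We prove Theorems 1–3 for all such dimer models, and transfer them by the following lemma.

**Lemma 1:** *In a totally positive ensemble, the law of $(H(p_1),\dots,H(p_k))$ is a limit of laws on $\{0,\dots,N\}^k$, each of which is a translate of the joint law of $k$ dimer heights.*

*Proof:* Put $u_1=\sum|f_a|$ and $v_m=\sum|h_a|$. Propagate them by the integral operators and their transposes: $u_{j+1}=g_{j+1,j}u_j$ and $v_j=g^*_{j+1,j}v_{j+1}$. Restricting $\Gamma_j$ to $\{0<u_jv_j<\infty\}$ does not change (1.1). Neither does replacing the data by
$$
u_jv_j\,d\mu_j,\qquad f_a/u_1,\qquad h_a/v_m,\qquad g_{j+1,j}(y,x)\big/\big(u_{j+1}(y)v_j(x)\big).
$$
The measures are now finite, the end functions are bounded, and the kernels are $L^2$ contractions by Schur's test.

Choose refining finite partitions of $\mathbf R$ into intervals, generating the Borel sets and compatible with the half-lines $(x_i,\infty)$. Average all the data over the cells of positive measure. By multilinearity of determinants, the sign conditions are preserved. The averaging projections converge strongly to the identity, so $A^w$ converges, and hence so does $D(t)$. We may therefore take all $\Gamma_j$ finite.

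We now use two standard facts.

- An $N\times n$ matrix of rank $N$ with nonnegative maximal minors is a limit of matrices that become totally nonnegative after a change of basis of positive determinant [L, §3].
- Every totally nonnegative matrix is the path matrix of a planar network, directed from left to right, with nonnegative weights [Br].

Concatenate the networks for $f$, the $g_{j+1,j}$ and $h$. By Lindström's lemma, (1.2) describes $N$ vertex-disjoint paths, observed on $m$ vertical lines.

Split each vertex other than the $N$ sources and $N$ sinks into an incoming and an outgoing copy, joined by an edge of weight 1. The path families then correspond to the perfect matchings of a plane bipartite graph, and a site is empty exactly when its new edge is matched. The new edges on the vertical lines all have the same orientation. Counting them along vertical half-lines identifies each $H(p_i)$, up to a constant, with a height. ∎

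For a dimer model with finitely many marked points, write
$$
s^\pm(t):=\sum_p(\operatorname{Im}t_p)^\pm,\qquad\Omega:=\{t:\ s^+(t)<\pi,\ s^-(t)<\pi\},
$$
where $x^\pm=\max(\pm x,0)$. In one variable, the next lemma is the reality of zeros associated with the Harnack property [KOS]. The angle count in its proof is of the kind used for embeddings of dimer graphs [KLRR].

**Lemma 2:** *$D(t)\ne0$ for $t\in\Omega$.*

*Proof:* Take a counterexample with the fewest edges. It is connected, since $D$ factorizes over components. Each edge lies in a perfect matching, since otherwise it could be deleted, and $G$ is not a single edge. By parity, $G$ then has no cut vertex, so its faces are bounded by cycles.

The factor $\exp\sum t_pH(p)$ is a nonzero constant times a product of edge factors over $M$. Absorb these into the weights. The alternating product of the resulting complex weights around a face $f$ has argument $\pm s_f$. For a bounded face, $s_f=\sum_{p\in f}\operatorname{Im}t_p$. For the unbounded face, $s_f$ is minus the sum of all the others. Hence
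$$
\sum_f|s_f|\le2\max(s^+,s^-)<2\pi. \tag{2.1}
$$

Attach Kasteleyn signs [K1], with product $(-1)^{l+1}$ around each face of length $2l$. This includes the unbounded face, because the number of vertices is even. The signed matrix $Q(\mathsf w,\mathsf b)$ has determinant proportional to $D(t)=0$. Its cofactor at an edge $\mathsf{wb}$ is a nonzero multiple of the function $D(t)$ of $G-\mathsf w-\mathsf b$, which does not vanish, by minimality. So the kernel of $Q$ is spanned by a vector $\psi$ with no zero entry.

The nonzero numbers $\omega(\mathsf{wb})=Q(\mathsf w,\mathsf b)\psi(\mathsf b)$ sum to zero at each white vertex. To each corner at a white vertex, formed by consecutive edges $e,e'$, assign the angle $\alpha\in[0,\pi]$ between $\omega(e)$ and $\omega(e')$. The angles at one vertex sum to at least $2\pi$. Otherwise all the $\omega(e)$ there would lie in an open half-plane.

Around a face $f$, the values of $\psi$ cancel in the product of the ratios $-\omega(e')/\omega(e)$ over its white corners. This product has argument $\pi\pm s_f$, so the sum of $\pi-\alpha$ over these corners is at least $\pi-|s_f|$. If $G$ has $n_0$ vertices, $n_1$ edges and $n_2$ faces, it has $n_1$ white corners and $n_0/2$ white vertices. Therefore
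$$
\pi n_2-\sum_f|s_f|\le\sum(\pi-\alpha)\le\pi n_1-\pi n_0 .
$$
Since $n_0-n_1+n_2=2$, this contradicts (2.1). ∎

Thus $F:=\log D$ is holomorphic on the convex set $\Omega$. At a real point $t$, its derivatives are joint cumulants in another dimer model on $G$, the *tilted* model. We write $c_{pq}(t)=\partial_p\partial_qF(t)$ and $c_{pq}=c_{pq}(0)$, and denote the coordinate vectors by $\mathbf e_p$.

Call a holomorphic function $u$ on $\Omega$ *monotone* if it is real for real $t$, and $\operatorname{Im}u(t)\ge0$ whenever all $\operatorname{Im}t_p\ge0$. For $t\in\Omega$ and any point $q$, factorize
$$
D(t+\lambda\mathbf e_q)=a(t)\,e^{n\lambda}\prod_j(1+r_j(t)e^\lambda). \tag{2.2}
$$
The two extreme coefficients of this Laurent polynomial in $e^\lambda$ do not vanish on $\Omega$, by Hurwitz's theorem applied as $\lambda\to\pm\infty$. By Lemma 2 there are no zeros with $s^--\pi<\operatorname{Im}\lambda<\pi-s^+$, so
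$$
-s^-(t)\le\arg r_j(t)\le s^+(t). \tag{2.3}
$$
In particular, $\partial_qF=n+\sum r_j/(1+r_j)$ is monotone.

**Lemma 3:** *If $u$ is monotone and $t$ is real, then $\partial_pu(t)\ge0$ and*
$$
|\partial_p\partial_qu(t)|\le C\big(\partial_pu(t)+\partial_qu(t)\big), \tag{2.4}
$$
$$
|u(t+z)-u(t)|\le16\sum_p|z_p|\,\partial_pu(t)\qquad(z\text{ complex},\ |z|\le1/16). \tag{2.5}
$$

*Proof:* Let $P_n$ be the homogeneous Taylor polynomial of degree $n\ge1$ of $u$ at $t$. For a vector $a\ge0$ with $|a|=1$,
$$
2^nP_n(a)=\frac2\pi\int_0^\pi\operatorname{Im}u(t+2e^{i\theta}a)\,\sin n\theta\,d\theta .
$$
Hence $P_1(a)\ge0$. As in Rogosinski's bound for typically real functions, the inequality $|\sin n\theta|\le n\sin\theta$ gives $|P_n(a)|\le|a|^{n-1}P_1(a)$ for all $a\ge0$. Polarizing the case $n=2$ proves (2.4).

For real $b$, put $a_p=|b_p|$ and apply this bound to $a+\theta b$, $-1\le\theta\le1$. The coefficient of $\theta^n$ is $P_n(b)$, so Chebyshev's bound on leading coefficients gives $|P_n(b)|\le4^n|b|^{n-1}P_1(a)$. For complex $z$, the number $2^{-n}P_n(z)$ is a Fourier coefficient of $P_n(\operatorname{Re}(e^{i\theta}z))$. Therefore $|P_n(z)|\le8^n|z|^{n-1}\sum|z_p|\partial_pu(t)$, and summing over $n$ proves (2.5). ∎

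Taking $u=\partial_qF$ shows that $c_{pq}\ge0$.

## 3. Proof of Theorem 1.

Call an edge *exposed* if it borders the unbounded face. To *query* an exposed edge $e$ is to reveal whether $e\in M$. If it is, we delete its endpoints and their edges; if not, we delete $e$. The conditional law is the dimer model on the remaining graph, whose heights differ from the old ones by constants. All deleted edges lie in the unbounded face of that graph.

At a point $q_e$ just across $e$ from the unbounded face, $H(q_e)=\pm1_{e\in M}+\text{const}$. If this is not constant, put
$$
Y=H(q_e)-\min H(q_e)\in\{0,1\},\qquad\xi=Y-\mathbf EY,\qquad v=\mathbf E\xi^2 .
$$
For $q=q_e$, the product in (2.2) has a single factor, and we set $\phi=\log r_1$. Thus $e^{\phi(t)}$ is the odds of $Y=1$ in the tilted model. If the answer to the query is certain, put $\xi=v=\phi=0$.

Subscripts on $\phi$ denote derivatives, taken at $0$ unless an argument is shown. By (2.3), $\phi$ is monotone and $0\le\phi_p\le1$. The query changes the conditional function $F$ by
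$$
\Delta F(t)=Y\phi(t)-\log(1+e^{\phi(t)})+\text{const}. \tag{3.1}
$$
It therefore changes the conditional means and covariances by
$$
\Delta\,\mathbf EH(p)=\xi\phi_p,\qquad\Delta c_{pq}=\xi\phi_{pq}-v\phi_p\phi_q, \tag{3.2}
$$
where $|\phi_{pq}|\le C(\phi_p+\phi_q)$ by (2.4).

Let $\Phi$ be the maximum of $\phi_p$ over the marked points. The theorem rests on four estimates, valid for every graph and every exposed edge:
$$
|\phi_p-\phi_q|\le C(\phi_p+\phi_q)\,e^{-\gamma c_{pq}}, \tag{3.3}
$$
$$
\min(c_{pq},c_{qr})\le C(1+c_{pr}), \tag{3.4}
$$
$$
C^{-1}\le\frac{1+c_{pq}(t)}{1+c_{pq}}\le C\qquad(t\text{ real},\ |t|\le1), \tag{3.5}
$$
$$
|\phi_p(t)-\phi_q(t)|\le C\,\Phi\,e^{-\gamma c_{pq}}\qquad(t\text{ complex},\ |t|\le1/100). \tag{3.6}
$$

*Proof of (3.3):* We may assume $v>0$. Let $M^1,M^0$ be independent matchings, conditioned on $Y=1$ and on $Y=0$ respectively. Their difference consists of disjoint simple loops, one of which, $\ell$, contains $e=x_0x_1$.

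We reveal $\ell$ by queries, keeping a separate current graph for each matching. In the matching that does not contain $e$, query exposed edges at $x_1$ until its partner $x_2$ is found. In the other matching, find the partner $x_3$ of $x_2$ in the same way. Continue alternately until the loop closes.

This is always possible. The edge $x_{i-1}x_i$ has already been deleted from the graph in which the partner of $x_i$ is sought. So $x_i$ borders the unbounded face of that graph, and has an exposed edge.

At the end, both current graphs equal $G$ with the vertices of $\ell$ removed. The conditional mean of $H(p)(M^1)-H(p)(M^0)$ is then the winding number of $\ell$ about $p$. This is $0$ outside $\ell$ and $1$ inside, the sign being fixed by the point $q_e$. The initial mean is $\phi_p$, so
$$
\phi_p=\mathbf P(\ell\text{ surrounds }p),\qquad|\phi_p-\phi_q|\le\mathbf P(\ell\text{ separates }p\text{ from }q). \tag{3.7}
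$$

After $n$ queries, let $X_n$ be the sum of the conditional probabilities that $\ell$ surrounds $p$ and that it surrounds $q$. This is a martingale in $[0,2]$, with $X_0=\phi_p+\phi_q$. Let $Z_n$ be the sum of the covariances $c_{pq}$ of the two current graphs. By (3.2), $Z_0\ge2c_{pq}-C$.

If $\ell$ separates the points, then the final value $Z_\infty$ is zero. To see this, suppose that $p$ is inside. The remaining matchings inside and outside $\ell$ are independent, and $H(q)$ depends only on the outer one. Also $H(p)$ depends only on the inner one, because $p$ can be joined to infinity across $e$ without meeting the outer graph.

By (3.2), each step has the form
$$
\Delta X=\pm\xi\sigma,\qquad\Delta Z=\xi\beta-\eta,\qquad0\le\sigma\le2,\quad|\beta|\le C\sigma,\quad0\le\eta\le v\sigma^2,
$$
where $\sigma,\beta,\eta$ are known before the step. Put $b=5-X^2\in[1,5]$ and $\varepsilon=e^{-\gamma\Delta Z}-1$, with $\gamma\le1$. Conditionally on the past,
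$$
\mathbf E\Delta b=-v\sigma^2,\quad\mathbf E(\Delta b)^2\le16v\sigma^2,\quad|\mathbf E\varepsilon|\le C\gamma v\sigma^2,\quad\mathbf E\varepsilon^2\le C\gamma^2v\sigma^2 .
$$
Hence $\mathbf E(1+\varepsilon)(b+\Delta b)\le b-(1-C\gamma)v\sigma^2$. For small $\gamma$, the process $be^{-\gamma Z}$ is therefore a supermartingale. At any stopping time $T$, the conditional probability that $Z_\infty=0$ is thus at most $5e^{-\gamma Z_T}$.

We may assume $Z_0\ge1$, since otherwise $c_{pq}\le C$ and (3.3) is trivial. Let $T$ be the first time that $Z\le Z_0-1$, so that $Z_T\ge Z_0-C$. We have
$$
\mathbf E\sum v\sigma^2=\operatorname{Var}X_\infty\le2X_0 .
$$
Doob's inequality for $\sum\xi\beta$ and Markov's inequality for $\sum\eta$ now give $\mathbf P(T<\infty)\le CX_0$. So $\mathbf P(Z_\infty=0)\le CX_0e^{-\gamma Z_0}$, and (3.3) follows from (3.7).

By (3.3), we can fix an absolute constant $\kappa>0$ such that
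$$
c_{pq}\ge\kappa\quad\Longrightarrow\quad\tfrac12\phi_p\le\phi_q\le2\phi_p. \tag{3.8}
$$
From now on we explore a single matching, querying exposed edges by any fixed rule. All covariances vanish once the graph is exhausted. Quantities under a sum over steps $n$ refer to the current graph and edge. A superscript $\tau$ denotes the value at time $\tau$.

*Proof of (3.4):* Stop at the first time $\tau$ when $\min(c_{pq},c_{qr})\le\kappa$, and put $U=\mathbf E\sum_{n<\tau}v\phi_q^2$. Since $c^\tau_{pr}\ge0$, (3.2) and (3.8) give
$$
c_{pr}\ge\mathbf E\sum_{n<\tau}v\phi_p\phi_r\ge U/4 .
$$
By orthogonality of martingale increments, they also give $\mathbf E|c^\tau_{pq}-c_{pq}|\le C\sqrt U+2U$, and likewise for $c_{qr}$. Hence
$$
\min(c_{pq},c_{qr})\le\kappa+C\sqrt U+4U\le C(1+c_{pr}).
$$

*Proof of (3.5):* Apply (2.4) to $\partial_pF$ and to $\partial_qF$, and then use (3.4):
$$
|\partial_rc_{pq}|\le C\big(c_{pq}+\min(c_{pr},c_{qr})\big)\le C(1+c_{pq}).
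$$
This holds in every tilted model. So $\log(1+c_{pq}(t))$ is $C$-Lipschitz for real $t$.

*Proof of (3.6):* By (2.5),
$$
|\phi(t)-\phi(0)|\le\Phi\qquad(|t|\le1/16). \tag{3.9}
$$
By Cauchy's estimate, $|\phi_p(t)|$ and $|\phi_q(t)|$ are at most $32\Phi$ for $|t|\le1/32$. For real $t$ in this ball, the required bound follows from (3.3), applied to the tilted model, and (3.5).

For complex $t$ with $|t|\le1/100$, consider the function $z\mapsto(\phi_p-\phi_q)(\operatorname{Re}t+z\operatorname{Im}t)$ on the upper half-disc of radius 2. It is bounded by $64\Phi$, and by $C\Phi e^{-\gamma c_{pq}}$ on the diameter. The two constants theorem at $z=i$ gives (3.6), with a smaller $\gamma$.

*Proof of (1.5) and (1.6):* Given at least two marked points, let $\tau$ be the first time at which some pair of them has covariance at most $\kappa$. Before $\tau$, (3.8) gives $\phi_p\ge\Phi/2$ for every marked $p$. By (3.2) and Jensen's inequality, each step before $\tau$ increases $e^{-\gamma c_{pq}}$, in conditional mean, by at least $\frac14\gamma v\Phi^2e^{-\gamma c_{pq}}$. Since $e^{-\gamma c_{pq}}\le1$,
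$$
\mathbf E\sum_{n<\tau}v\,\Phi^2e^{-\gamma c_{pq}}\le4/\gamma. \tag{3.10}
$$

Now mark $p,q,r$. The increments of $W=c_{pr}-c_{qr}$ are
$$
\Delta W=\xi(\phi_{pr}-\phi_{qr})-v\phi_r(\phi_p-\phi_q).
$$
By (3.6) and Cauchy's estimate, both expressions in parentheses are bounded in modulus by $C\Phi e^{-\gamma c_{pq}}$. So (3.10) bounds both the variance of the martingale part and the expected total drift. This gives $\mathbf E|W^\tau-W|\le C$, and the same holds for the other differences of the three covariances. Consequently the quantity
$$
\min(c_{pq},c_{qr})-c_{pr}
$$
changes by at most $C$ in expected absolute value up to time $\tau$.

At time $\tau$ this quantity is at most $C$. Indeed, either $c_{pr}\le\kappa$ and (3.4) applies, or the minimum is itself at most $\kappa$. This proves (1.5).

For another point $s$, the map $z\mapsto1/(z-s)$ turns $H(p)-H(s)$ into the height function of a plane graph. Its covariance is $\frac12\big(d(p,s)+d(q,s)-d(p,q)\big)$. The nonnegativity of this covariance is the triangle inequality, and (1.5) for it is (1.6). All these inequalities pass to the limit in Lemma 1, which proves Theorem 1. ∎

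*Proof of Corollary 1:* We use Frink's chain construction. By (1.5), the function $\rho_0=2^{-c/(2\delta)}$ satisfies $\rho_0(p,r)\le\sqrt2\max\{\rho_0(p,q),\rho_0(q,r)\}$. Let $\rho(p,q)$ be the infimum of the total $\rho_0$-lengths of chains from $p$ to $q$ with at least one link.

A chain of length $l$ splits into two possibly empty parts of length at most $l/2$, joined by one link. Induction on the number of links gives $\rho_0(p,q)\le2l$. Hence $\rho_0/2\le\rho\le\rho_0$. ∎

*Proof of Corollary 2:* The function $V$ is locally bounded, and it is subadditive by Theorem 1. So $V(L)/L$ converges. If $V(2L)\le V(L)+2\delta$ for all $L$, the logarithmic bound follows by iteration.

Otherwise, $a=V(2L)-V(L)-2\delta>0$ for some $L$. Put $V_n=V(nL)$. Applying (1.6) to the points $0,\ nL,\ (n-1)L,\ (n+1)L$ gives $\max(V_{n-1},V_{n+1})\ge V_n+a$ for $n\ge1$. Since $V_0\le V_1$, induction yields $V_{n+1}\ge V_n+a$, and the limit is positive. ∎

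## 4. Proof of Theorems 2 and 3.

*Proof of Theorem 2:* For holomorphic functions on a ball, write $F_1\approx F_2$ if $F_1-F_2$ is an affine function plus a function bounded by $C_k$. It suffices to prove that, on $|t|\le1/200$,
$$
F(t)\approx\sum_{S\in\mathcal T}\log\mathbf E\exp\Big(B_S\sum_{i\in S}t_i\Big). \tag{4.1}
$$
Indeed, the remainder $R$ in (1.7) vanishes to second order at $0$. Cauchy's estimate and the Schwarz lemma then give $|R(t)|\le C_k|t|^2$.

It also suffices to treat dimer models. By Lemmas 1 and 2 and Hurwitz's theorem, the function $\log D$ of an ensemble is holomorphic on $\Omega$. On this ball it lies within $1$ of that of some dimer model, up to a linear term.

We use induction on $k$. For $k=1$, (2.2) and (2.3) at $t=0$ show that $H(p_1)$ is a constant plus a Bernoulli sum.

Let $k\ge2$, and put $\Sigma=\sum t_i$. We shall find a dimer model $G^*$ with logarithmic generating function $F^*$, a function $\Lambda$ of one variable, a Bernoulli sum $B$, and a partition of $\{1,\dots,k\}$ into nonempty sets $I,J$, such that
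$$
F(t)\approx F^*(t)+\Lambda(\Sigma)\qquad(|t|\le1/150), \tag{4.2}
$$
$$
F^*(t)\approx F^*(t^I)+F^*(t^J)\qquad(|t|\le1/150), \tag{4.3}
$$
$$
\Lambda(z)\approx\log\mathbf Ee^{zB}\qquad(|z|\le1/200). \tag{4.4}
$$
Here $t^I$ is $t$ with the coordinates outside $I$ set to zero. The induction hypothesis applies to both terms on the right of (4.3). Adjoining the set $\{1,\dots,k\}$ to the two resulting trees then gives (4.1).

*Proof of (4.2):* Explore up to the time $\tau$ used in (3.10). Fix $t$ with $|t|\le1/100$. Put $t'=\Sigma\,\mathbf e_1$ and $\widetilde F(t)=F(t)-F(t')$. With $L(y)=\log(1+e^y)$, (3.1) gives
$$
\Delta\widetilde F(t)=\xi\big(\phi(t)-\phi(t')\big)-\int_{\phi(t')}^{\phi(t)}\big(L'(y)-L'(\phi(0))\big)\,dy .
$$
Since $t-t'=\sum_{i\ge2}t_i(\mathbf e_i-\mathbf e_1)$, the estimate (3.6) implies
$$
|\phi(t)-\phi(t')|\le C\Phi\sum_{i\ge2}e^{-\gamma c_{1i}} .
$$
On the segment of integration, $u=y-\phi(0)$ satisfies $|u|\le\Phi\le1$, by (3.9). The integrand equals
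$$
\frac{v(e^u-1)}{1-\mathbf EY+e^u\,\mathbf EY},
$$
and is therefore bounded by $Cv\Phi$.

As before, (3.10) controls both the martingale part and the drift. Thus $\mathbf E|\widetilde F^\tau(t)-\widetilde F(t)|\le C_k$. Integrate this over the ball $|t|\le1/100$, and choose an outcome of the exploration for which the integral is at most its mean. By subharmonicity, for this outcome the difference is bounded by $C_k$ on $|t|\le1/150$.

Let $G^*$ be the remaining graph and $F^*=F^\tau$. Then (4.2) holds with $\Lambda(z)=F(z\mathbf e_1)-F^*(z\mathbf e_1)$.

*Proof of (4.3):* In $G^*$, some pair of marked points has covariance at most $\kappa$. Join $i$ to $j$ whenever $c^*_{ij}>\kappa+k\delta$. By repeated use of (1.5), the two points of that pair lie in different components. Let $I$ be one component and $J$ its complement. By (3.5),
$$
c^*_{ij}(t)\le C_k\qquad(i\in I,\ j\in J,\ t\text{ real},\ |t|\le1).
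$$
Consider
$$
\Xi(t):=F^*(t)-F^*(t^I)-F^*(t^J)=\int_0^1\sum_{i\in I}t_i\big[\partial_iF^*(\theta t^I+t^J)-\partial_iF^*(\theta t^I)\big]\,d\theta .
$$
By (2.5), $|\Xi|\le C_k$ when $t^I$ is real, $t^J$ is complex, and both have norm at most $1/16$. The same holds with $I$ and $J$ exchanged.

To make both groups of variables complex, we use Bernstein's argument for separately analytic functions. For $|t|\le1/150$, put
$$
\chi(z,z')=\Xi\big(\operatorname{Re}t+2z\operatorname{Im}t^I+2z'\operatorname{Im}t^J\big).
$$
This is holomorphic for $|z|,|z'|\le2$, and is bounded there by $C_k$ when either variable lies in $[-1,1]$. The disc of radius 2 contains the Bernstein ellipse with parameter 3. So the coefficient of the product of Chebyshev polynomials $T_j(z)T_l(z')$ in $\chi$ is at most
$$
C_k3^{-\max(j,l)}\le C_k3^{-(j+l)/2}
$$
in modulus. Since $|T_j(i/2)|\le(1.62)^j$ and $1.62<\sqrt3$, we obtain $|\Xi(t)|=|\chi(i/2,i/2)|\le C_k$.

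*Proof of (4.4):* Take $i\in I$ and $j\in J$. Combine (4.2) and (4.3), and differentiate in $t_j$ at $t=z\mathbf e_i$. By Cauchy's estimate, $\Lambda'(z)-\partial_jF(z\mathbf e_i)$ is within $C_k$ of a constant for $|z|\le1/200$. Now
$$
\partial_jF(z\mathbf e_i)=\frac{\mathbf E\,H(p_j)e^{zH(p_i)}}{\mathbf E\,e^{zH(p_i)}}
$$
is a real rational function of $e^z$. It is finite at $0$ and at $\infty$, and its poles are negative. By monotonicity, it maps the upper half-plane into its closure. Its poles are therefore simple with negative residues, and it has the form
$$
\text{const}+\sum_l\theta_l\,\frac{r_le^z}{1+r_le^z},\qquad\theta_l\ge0,\quad0<r_1<r_2<\cdots.
$$

Choose integers $n_l\ge0$ whose partial sums are the integer parts of the partial sums of the $\theta_l$. For $|z|\le1$, the function $r\mapsto re^z/(1+re^z)$ has supremum and total variation at most $C$ on $(0,\infty)$. Summation by parts shows that replacing $\theta_l$ by $n_l$ changes the sum by at most $C$. Integrating,
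$$
\Lambda(z)\approx\sum_ln_l\log(1+r_le^z).
$$
This is (4.4), and Theorem 2 follows. ∎

*Proof of Theorem 3:* Take the $B_S$ independent, and put
$$
X_i=H(p_i)-\mathbf EH(p_i),\qquad\widehat X_i=\sum_{S\ni i}(B_S-\mathbf EB_S).
$$
Let $\eta$ be an independent random vector, with law depending only on $k$, whose characteristic function $\psi(y)$ is smooth and supported in $|y|\le1/400$.

By (1.7), the law of $X+\eta$ is the convolution of the law of $\widehat X$ with the signed density $\nu$ whose Fourier transform is $\psi(y)e^{R(iy)}$. This density has total mass 1. Cauchy's estimates on the derivatives of $R$ give $\int|x|\,|\nu(x)|\,dx\le C_k$. Hence, for every 1-Lipschitz function $u$,
$$
|\mathbf Eu(X)-\mathbf Eu(\widehat X)|\le\mathbf E|\eta|+\int|x|\,|\nu(x)|\,dx\le C_k .
$$
By Kantorovich duality, there is a coupling with $\mathbf E|X-\widehat X|\le C_k$.

The $L^1$ Berry–Esseen theorem [CGS, Chap. 4] states that a sum of independent centred variables $\zeta_l$ is within Wasserstein distance $C\sum\mathbf E|\zeta_l|^3/\sum\mathbf E\zeta_l^2$ of the centred Gaussian with the same variance. For a centred Bernoulli sum this is at most $C$. Applying it to each of the at most $2k-1$ sums $B_S$ and composing the couplings proves the theorem. ∎

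*Remark 1.* Every tree, with arbitrary Bernoulli sums, occurs as a limit of totally positive ensembles. Arrange the individual Bernoulli variables as the nodes of a rooted forest, so that those contributing to the index $i$ are the ancestors of a node $b(i)$. Each node counts among its own ancestors and descendants. Let $|b|$ and $N_b$ be the numbers of ancestors and descendants of $b$.

Choose distinct nonzero $\lambda_b\in(-1,1)$, and put $u_b=\sum_{b'\preceq b}\lambda_{b'}\epsilon^{|b'|-1}$, the sum being over ancestors. Give each of the two sites $u_b\pm\epsilon^{|b|}$ the mass $\prod_{b'\preceq b}\epsilon^{1-2N_{b'}}$. Take $m=1$, $f_a=h_a=x^{a-1}$, and $N$ equal to the number of nodes.

Up to a common factor, a configuration with $n_b$ particles at the descendants of each $b$ has weight of order $\epsilon^{\sum(n_b-N_b)^2}$. As $\epsilon\to0$, each node therefore carries exactly one particle. The limiting Vandermonde factor is a product of functions of the individual signs, so the signs become independent. Constant factors in the masses adjust their probabilities. Up to constants, the counts at the points $u_{b(i)}$ converge in law to $\sum_{S\ni i}B_S$.

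*Remark 2.* Positivity of the density (1.2) alone does not imply (1.5), even for a Hermitian kernel. Take $m=1$, $N=2n$, counting measure, and $f_a=h_a$ the indicators of disjoint pairs of sites. Let $n$ pairs have one site in $(0,1)$ and one in $(2,3)$. Let the other $n$ have one site in $(1,2)$ and one in $(3,4)$. Then $c(1,2)=c(2,3)=n/4$, while $c(1,3)=0$.

*Remark 3.* The theorems give the form of the joint distribution, but do not evaluate the tree or its variances in a particular model. Formula (1.7) concerns a neighbourhood of $t=0$, and makes no assertion about gap probabilities, which correspond to infinite $t$.
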